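# CONVERGENCE OF THE NELDER–MEAD METHOD TO A NONSTATIONARY POINT OF AN INFINITELY DIFFERENTIABLE STRICTLY CONVEX FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** McKinnon showed that the Nelder–Mead method can converge to a nonstationary point of a strictly convex function with three continuous derivatives, and that his mechanism is impossible with four. This paper shows that failure persists with infinitely many. We construct a strictly convex $C^\infty$ function $f(x,y)=g(x)+y+y^2$ with bounded level sets, and a nondegenerate initial simplex from which the method, with standard coefficients and in exact arithmetic, converges to the origin. There the gradient is $(0,1)$ and the Hessian is singular. A second example is strongly convex, has a bounded (but discontinuous) Hessian defined at every point, and agrees with $x^2+y+y^2$ to all orders at the origin. In both examples the method takes infinitely many expansion steps.

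**Key words.** Nelder–Mead method, direct search, strictly convex function, counterexample

**AMS subject classifications.** 65K05, 90C56

## 1. Introduction.

The Nelder–Mead method [9] minimizes a function by comparing its values at the vertices of a simplex whose size and shape are allowed to change. It is among the most popular methods which use no derivatives, but its theory is limited even in the plane. For strictly convex functions of two variables with bounded level sets, Lagarias, Reeds, Wright, and Wright [5] proved that the simplex diameters tend to zero. Lagarias, Poonen, and Wright [4] proved convergence to the minimizer when, in addition, the function is $C^2$ with positive definite Hessian and the expansion step is removed from the method. Galántai [2] relates convergence of the simplices to infinite matrix products, and Kelley [3] gives a test for detecting stagnation.

The main negative result is due to McKinnon [8]. His functions have the form

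$$f(x,y)=g(x)+y+y^2, \tag{1.1}$$

where $g$ is a multiple of $|x|^\tau$ on each side of zero. For $\tau<\hat\tau\cong3.06$ and suitable multiples, the method contracts forever toward a fixed best vertex at the origin, although the minimizer is $(0,-\frac12)$. He calls this repeated focused inside contraction (RFIC). He also proves that RFIC is impossible at a nonstationary point near which $f$ agrees with a four times differentiable function up to an error $o(\|v\|^{\hat\tau})$ [8, Theorem 4.2]. His examples are described in [4] as the best behaved ones known, and the survey [6] records the same three derivatives. This leaves the question of whether a few more derivatives would make the method reliable on strictly convex functions of two variables.

We show that they would not. Theorem 6.1 gives a strictly convex $C^\infty$ function of the form (1.1), and an initial simplex from which the method converges to the origin. The Hessian is singular on the line $x=0$, as it is in McKinnon's smoothest examples. Theorem 6.2 gives a strongly convex example which satisfies the smoothness hypothesis of [8, Theorem 4.2] at every point. Its Hessian exists everywhere, but is not continuous on that line.

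We now describe the method, with the standard coefficients. Label the vertices so that $f(b)\le f(s)\le f(w)$, and put

$$r=b+s-w,\qquad e=\tfrac32(b+s)-2w.$$

In every step in this paper $f$ is convex, $f(b)<f(s)<f(w)$, and one of the following cases holds.

| Step | Condition | Point replacing $w$ |
|---|---|---|
| E (expand) | $f(e)<f(r)<f(b)$ | $e$ |
| R (reflect) | $f(b)<f(r)<f(s)$, or $f(r)<f(b)<f(e)$ | $r$ |
| O (outside contract) | $f(s)<f(r)<f(w)$ | $\frac14(b+s)+\frac12r$ |
| I (inside contract) | $f(w)<f(r)$ | $\frac14(b+s)+\frac12w$ |

By convexity the contraction points pass their acceptance tests, so no shrink occurs. The original method accepts $e$ if $f(e)<f(b)$, and the version in [5] accepts it if $f(e)<f(r)$. The two agree in the cases above, so our results apply to both, with any rule for ties.

The points appearing in the inequalities for a step, including $f(b)<f(s)<f(w)$, will be called its *tested points*. The smallest difference between the two sides of these inequalities is its *margin*. If $f$ is replaced by another convex function, and the difference of the two functions varies over the tested points by less than the margin, then the step is unchanged.

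Our simplices creep toward the origin along a level curve. They travel in straight runs of expansions, and at the end of each run a small corner in the function makes them contract and leave in a new direction. The corners can be rounded off on a scale comparable to the distance between them. If that distance is a power of $|x|$ while the curvature of the level curve is exponentially small, the resulting function is $C^\infty$.

Several ingredients come from earlier work. McKinnon's recurrence for RFIC is used in section 4, and in section 3 with the roles of its two eigenvectors exchanged. The comparison of area with the cube of a length in section 5 is related to the flatness introduced in [4]. Fitting a function to a trajectory chosen in advance is a familiar way to obtain counterexamples; see [1, 7] for convex examples concerning other methods. The proofs below are self-contained.

Section 2 describes runs of expansions and states the three ways in which a run can be turned. The turns are constructed in sections 3 and 4 and joined into an infinite trajectory in section 5. Section 6 derives the functions.

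## 2. Analysis of repeated expansions.

Until the end of section 6 we reverse the sign of $y$, so that descent is upward. Write $x(v)$ for the first coordinate of $v$, and $\ell_\gamma(x,y)=\gamma x-y$. The letters $c$ and $C$ denote positive absolute constants whose values may change.

Let $T_n$ be the simplex with $(w,s,b)=(z_{n-2},z_{n-1},z_n)$, and let $d_n=z_{n+1}-z_n$. Expansion carries each $T_n$ to $T_{n+1}$ exactly when

$$d_{n+2}=\tfrac12d_{n+1}+2d_n. \tag{2.1}$$

The characteristic roots are twice those of RFIC:

$$\mu_1=\frac{1+\sqrt{33}}4\cong1.68614,\qquad \mu_2=\frac{1-\sqrt{33}}4\cong-1.18614.$$

Put $\nu=|\mu_2|/\mu_1\cong0.70346$. A *run* is a sequence $z_0,z_1,\dots$ with

$$d_n=h\mu_1^n\{(1,\alpha)+Z_n(1,\alpha-\omega)\},\qquad Z_n=Z(-\nu)^n, \tag{2.2}$$

where $h>0$, $\omega>0$, and $Z\ne0$. Thus $\alpha$ is the slope of the limiting direction, and $\omega$ is the difference between the slopes of the two eigenvectors.

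The parameters can be recovered from $d_0$ and $d_1$. The number $\alpha$ is the slope of $d_1-\mu_2d_0$, and with $x_n=x(d_n)$,

$$h=\frac{x_1-\mu_2x_0}{\mu_1-\mu_2},\qquad Z=\frac{\mu_1x_0-x_1}{x_1-\mu_2x_0},\qquad \omega=-\frac{(\mu_1-\mu_2)\det(d_0,d_1)}{x_1^2-\frac12x_0x_1-2x_0^2}. \tag{2.3}$$

The last denominator equals $(x_1-\mu_1x_0)(x_1-\mu_2x_0)$. Any solution of (2.1) for which (2.3) gives $h,\omega>0$ defines a run, and shifting the index changes neither $\alpha$ nor $\omega$. We measure the size of a run by

$$A=|\det(d_0,d_1)|=(\mu_1-\mu_2)h^2|Z|\omega. \tag{2.4}$$

For bounded $Z$, summing (2.2) gives

$$x(z_n)-x(z_0)=\frac{h\mu_1^n}{\mu_1-1}+O(h|\mu_2|^n). \tag{2.5}$$

In the step from $T_n$ we have $r-b=d_{n-2}$, $e-r=d_{n-2}+\frac12d_{n-1}$, and $r=\frac14(b+s)+\frac12e$. Suppose that $f$ is a maximum of affine functions, each of which decreases by at least $m>0$ along both $d_0$ and $d_1$. Then by (2.1) the method expands forever, with margin at least $m$.

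Call $\gamma$ a *descent slope* for a run if $\ell_\gamma(d_0)<0$ and $\ell_\gamma(d_1)<0$. If $|Z|\ge1$, then $Z_n\ge\nu$ for $n=0$ or $n=1$. The corresponding $d_n$ points to the right and has slope $\alpha-\omega Z_n/(1+Z_n)$. Hence every descent slope satisfies

$$\gamma<\alpha-\omega/3. \tag{2.6}$$

THEOREM 2.1. *There are absolute constants $Z^*$, $C_0$, $N_0$, and $k_0$ with the following property. Take a run with $1\le|Z|\le Z^*$, a descent slope $\gamma$, and an integer $N\ge N_0$. Put $X=h\mu_1^N$ and $u=x(z_N)$. Choose one of three kinds of turn: widening or narrowing (with $k=0$), or reducing (with any integer $k\ge k_0$). Then there are a function*

$$\phi(x,y)=\max\{\gamma^-(x-\xi),\,\gamma^+(x-\xi)\}-y,\qquad \gamma<\gamma^-<\alpha<\gamma^+, \tag{2.7}$$

*and a second run, denoted by primes, for which the following hold.*

(a) *Applied to $\phi$ from $T_N$, the method reaches $T_2'$ in at most $C_0(N+k)$ steps and then expands forever. The first two steps are* E *and* R. *Every step has margin at least $\omega h'/C_0$.*

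(b) *We have $u+0.9X\le\xi\le u+1.3X$ and $|x(z_0')-\xi|\le C_0h'$. All tested points other than $z_{N-2}$ and $z_{N-1}$ have $x\ge u$. Until $T_2'$ is reached, the tested points of a reducing turn have $x\le\xi+1.6X$. Those of the other turns have $x\le\xi+0.6X$, except for the point $r$ of one inside contraction.*

(c) *The number $\gamma^+$ is a descent slope for the second run, $1\le|Z'|\le Z^*$, and both $\omega'/\omega$ and $(\alpha'-\alpha)/\omega$ lie in $[1/C_0,C_0]$.*

(d) *A widening turn has $\omega'\ge1.001\,\omega$, a narrowing turn has $\omega'\le0.9\,\omega$, and both have $A\le A'\le C_0A$. A reducing turn has $h'\le C_0(0.96)^kX$.*

The proof occupies the next two sections. The bounds obtained there for $|Z'|$ do not depend on $Z$, so $Z^*$ can be fixed before the other constants. The statement is invariant under translations, shears $y\mapsto y-tx$, and positive scalings of the axes. We may therefore assume that $\alpha=0$, $\omega=1$, and $X=1$. Then for each fixed $i$, uniformly in $|Z|\le Z^*$,

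$$d_{N-i}\to(\mu_1^{-i},0)\quad\text{as }N\to\infty. \tag{2.8}$$

## 3. Turns which widen or narrow a run.

In these turns, inside contractions undo most of the expansions. A fixed sequence of steps then starts the new run.

*Choice of the function.* The ratio $x(d_{n+1})/x(d_n)$ equals $(\mu_1+\mu_2Z_n)/(1+Z_n)$. Increasing $n$ by 2 transforms it by the map $J(\zeta)=\frac12+4\zeta/(\zeta+4)$. Let $\bar\zeta=1.852$ for a widening turn and $\bar\zeta=1.757$ for a narrowing turn. The ratio lies in $(J(\bar\zeta),\bar\zeta]$ exactly when $Z_n\in[\bar Z,\nu^2\bar Z)$, for a certain $\bar Z\in(-0.06,0)$. The negative $Z_n$ form a geometric sequence with ratio $\nu^2$ and first term at most $-\nu$. One of them, $Z_j$, therefore lies in this interval, and $1\le j\le C$.

Put $a_1=d_j$, $a_2=d_{j+1}$, and $\zeta=x(a_2)/x(a_1)$. Then $x(a_1)>0$ and

$$1.7658<\zeta\le1.852\ \ \text{(widening)},\qquad 1.72<\zeta\le1.757\ \ \text{(narrowing)}. \tag{3.1}$$

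Take as origin the point $z_{N+1}$ if $N-j$ is odd, and the point $z_{N+1}+d_{N-3}$ if $N-j$ is even. Write $[t_1,t_2]$ for $t_1a_1+t_2a_2$, and define

$$\ell^+=8t_1+100t_2,\qquad \ell^-=-\rho t_1-9t_2,\qquad \Phi=\max(\ell^+,\ell^-),$$

where $\rho=109/\zeta-8$, so that $50.85<\rho<55.38$.

The difference $\ell^+-\ell^-$ is a positive multiple of $x$. By (2.3), $\det(a_1,a_2)<0$, so the vertical vector $a_2-\zeta a_1$ points downward. Both $\ell^\pm$ take the positive value $100-8\zeta$ on it. Hence a positive multiple $\phi$ of $\Phi$ has the form (2.7) with $\xi=0$, once the order of the slopes is checked.

On the limiting direction $a_2-\mu_2a_1$ we have $\ell^+>0>\ell^-$, so $\gamma^-<0<\gamma^+$. Moreover

$$\sigma=\frac{\gamma^+}{|\gamma^-|}=\frac{100+8|\mu_2|}{9+\rho|\mu_2|}\quad\text{satisfies}\quad1.465<\sigma<1.58. \tag{3.2}$$

Finally, $\ell^-$ vanishes on $\rho a_2-9a_1=(\rho/2-9)d_j+2\rho d_{j-1}$. This vector points to the right and $\ell_\gamma$ is negative on it, so $\gamma<\gamma^-$.

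*The contractions.* Let $v_i=(-1)^id_{j+i}$. By (2.1), $v_{i-1}=\frac14v_i+\frac12v_{i+1}$. We claim that

$$0<\Phi(v_i)<\Phi(v_{i+1})<\Phi(v_i-v_{i+1})\qquad(i\ge0), \tag{3.3}$$

with all differences at least 1. It follows that an inside contraction carries $\{0,v_i,v_{i+1}\}$ to $\{0,v_{i-1},v_i\}$.

The sequences $m_i^\pm=\pm\ell^\pm(d_{j+i})$ satisfy (2.1). They begin $8,100,66$ and $\rho,9,2\rho+4.5$, so all their terms are at least 8. The remaining inequalities in (3.3) are

$$m_i^+<m_{i+1}^-<m_i^++m_{i+1}^+\quad(i\text{ even}),\qquad m_i^-<m_{i+1}^+<m_i^-+m_{i+1}^-\quad(i\text{ odd}).$$

They hold for $i=0,1$ with differences at least 1. For $i$ of fixed parity, each difference has the form $c_1\mu_1^i+c_2|\mu_2|^i$. In each case $c_1>0$, because $m_i^+/m_i^-\to\sigma$ and (3.2) gives

$$\sigma<\mu_1<\sigma(1+\mu_1),\qquad 1<\sigma\mu_1<1+\mu_1.$$

Each difference divided by $|\mu_2|^i$ is therefore increasing, which proves the claim.

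*Arrival.* For large $N$, (2.8) shows that the first step from $T_N$ is an expansion to $T_{N+1}$. If $N-j$ is odd, (3.3) shows that the second step is a reflection. It produces $\{0,d_{N-1},-d_N\}$, which has the form $\{0,v_i,v_{i+1}\}$.

Suppose that $N-j$ is even, and pass to the limit (2.8). Measure $x$ in units of $\mu_1^{-3}$, so that on the $x$ axis $\phi$ is proportional to $\max(-x,\sigma x)$. By (3.2) the next four steps are as follows.

| $b$ | $s$ | $w$ | $r$ | Step | New vertex |
|---|---|---|---|---|---|
| $-1$ | $-5.794$ | $-8.637$ | $1.843$ | R | $1.843$ |
| $-1$ | $1.843$ | $-5.794$ | $6.637$ | I | $-2.686$ |
| $-1$ | $-2.686$ | $1.843$ | $-5.529$ | I | $0$ |
| $0$ | $-1$ | $-2.686$ | $1.686$ | O | $0.593$ |

All the inequalities are strict, so these steps have margin at least $c$ for large $N$. By (2.1) their exact result is $\{0,d_{N-4},-d_{N-3}\}$, again of the form $\{0,v_i,v_{i+1}\}$.

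*Departure.* In both cases (3.3) leads to the simplex $\{0,P_1,a_1\}$, where $P_1=v_{-1}=[1,-2]/4$. Here $\Phi(a_1)=8$ and $-9.4<\Phi(P_1)<-8.2$. Direct evaluation gives the next seven steps, with bounds valid over the whole range of $\rho$.

| $b,s,w$ | $r$ | $\Phi(r)$ | Step | New vertex | Its value |
|---|---|---|---|---|---|
| $P_1,0,a_1$ | $[-3,-2]/4$ | $42$ to $47$ | I | $P_2=[9,-2]/16$ | $-8$ |
| $P_1,P_2,0$ | $[13,-10]/16$ | $-40$ to $-35$ | E | $P_3=[39,-30]/32$ | $-60$ to $-53$ |
| $P_3,P_1,P_2$ | $[29,-42]/32$ | $-39$ to $-34$ | R | $P_4=r$ | $-39$ to $-34$ |
| $P_3,P_4,P_1$ | $[15,-14]/8$ | $-89$ to $-79$ | E | $P_5=[43,-38]/16$ | $-128$ to $-115$ |
| $P_5,P_3,P_4$ | $[3,-2]$ | $-149$ to $-134$ | E | $P_6=[259,-150]/64$ | $-202$ to $-184$ |
| $P_6,P_5,P_3$ | $[353,-242]/64$ | $-272$ to $-246$ | E | $P_7=[981,-666]/128$ | $-378$ to $-342$ |
| $P_7,P_6,P_5$ | $[1155,-662]/128$ | $-445$ to $-412$ | E | $P_8=[3121,-1682]/256$ | $-559.5$ |

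Put $(z_0',z_1',z_2')=(P_6,P_7,P_8)$. Both $\ell^+$ and $\ell^-$ are less than $-100$ on

$$d_0'=[463,-366]/128\quad\text{and}\quad d_1'=[1159,-350]/256,$$

so the method now expands forever.

*Parameters of the new run.* The differences of the sequence $P_1,P_4,P_3,P_5,P_6,\dots$ satisfy (2.1). The first two are $[21,-26]/32$ and $[10,12]/32$, with determinant $\frac12\det(a_1,a_2)$. Hence (2.3) gives

$$\frac{\omega'}{\omega}=W(\zeta)=\frac{512(\zeta^2-\frac12\zeta-2)}{-1052\zeta^2+2428\zeta-887}. \tag{3.4}$$

For $1.72\le\zeta\le1.852$ the numerator is positive and increasing, while the denominator is decreasing and exceeds $1.39$. Since $W(1.7658)>1.001$ and $W(1.757)<0.82$, (3.1) gives the bounds on $\omega'$ in (d).

The same two differences have first coordinates $x_0<0<x_1$. The positivity of the denominator therefore implies $x_1-\mu_2x_0>0$, and so $h'>0$. Since $x(d_0')<0$, we have $Z'<-1$. Also $A'=8|\det(a_1,a_2)|=2^{j+3}A$.

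After dividing both coordinates by $x(a_1)$, the vectors $a_1,a_2$, the function $\phi$, and the new run depend only on $\zeta$, and they do so continuously on a compact interval. This gives an absolute bound for $|Z'|$ and shows that $h'$ and $\phi/\Phi$ both lie between $c\,x(a_1)$ and $C\,x(a_1)$. Since $\alpha'>\gamma^+>0$, it also gives (c). Part (a) now follows from the steps listed above.

For (b), note that $\xi-u$ tends to $1$ or $1+\mu_1^{-3}<1.21$. Apart from $z_{N-2}$, $z_{N-1}$, and the point $r$ of the first inside contraction, the points tested during arrival and contraction have $u\le x\le\mu_1^{-1}+o(1)<0.6$. The points tested during departure are $O(\mu_1^{-N})$. By (2.5), all later ones have $x\ge-Ch'>u$. This proves Theorem 2.1 for widening and narrowing turns.

## 4. Turns which reduce the simplex.

The turns of section 3 increase $A$, so they cannot be used indefinitely on their own. We now reduce the size by an arbitrary factor while changing $\omega$ only by a bounded factor. We first prescribe the simplices and then choose $\phi$.

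Take $z_{N+1}$ as origin, and begin with the steps E, R, O. By (2.1) they produce $\{0,d_{N-1},d_{N-1}+d_{N-2}\}$. In the next three phases the simplex is written as

$$(b,s,w)=(P,\ P+a_1,\ P+a_1+a_2),\qquad p=x(a_1)>0,\quad q=x(a_2)>0.$$

We call $a_1,a_2$ its *edges* and $p+q$ its *width*. Only steps R and I are used. Step R interchanges the edges and moves $P$ a distance $q$ to the left. Step I fixes $P$ and, when the vertices are again listed from left to right, gives

$$(p,q)\mapsto\begin{cases}(p,\ q/2-p/4),&q>p/2,\\ (3p/4+q/2,\ p/4-q/2),&q<p/2.\end{cases} \tag{4.1}$$

Neither step increases the width.

*Phase 1.* Take $k$ steps I. For large $N$ the ratio $t=p/(p+q)$ is close to $0.9555$ after the first of them. Each later step multiplies the width by $t$ and replaces $t$ by $\frac14+\frac1{2t}$. This map is a contraction of $[0.75,0.96]$ with fixed point $\mu_1/2$. The final width is therefore at most $C(0.96)^k$, and as $k\to\infty$ the final ratio $p/q$ tends uniformly to $(5+\sqrt{33})/2\cong5.37228$.

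*Phase 2.* Take the steps $\mathrm{R\,I^6\,R\,I^4\,R\,I^2}$. With the initial $q$ as unit, the limiting values as $k\to\infty$ are as follows. The last column is explained below.

| Steps | $(p,q)$ before each step | Bound on $\delta$ |
|---|---|---|
| R | $(5.37228,1)$ | $1.1311$ |
| $\mathrm I^6$ | $(1,5.37228)$, $(1,2.43614)$, $(1,.96807)$, $(1,.23404)$, $(.86702,.13298)$, $(.71675,.15026)$ | $.1311$ |
| R | $(.61270,.10406)$ | $.1311$ |
| $\mathrm I^4$ | $(.10406,.61270)$, $(.10406,.28033)$, $(.10406,.11415)$, $(.10406,.03106)$ | $.0270$ |
| R | $(.09357,.01048)$ | $.0270$ |
| $\mathrm I^2$ | $(.01048,.09357)$, $(.01048,.04417)$ | $.0165$ |
| End | $(.01048,.01946)$ | $.0165$ |

*Phase 3.* Take step I when $q\ge p$ and step R when $q<p$. Then $\frac14\le q/p\le4$ throughout, and each maximal block of steps I has length one or two. Let $\Delta=|\det(a_1,a_2)|/(pq)$ be the difference between the slopes of the edges. Step R preserves $\Delta$, and step I multiplies it by $q/(q-p/2)\in[\frac87,2]$.

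Call a block *rising* if $a_2$ has the larger slope. Every second block is rising. If a block starts with $1\le q/p<\frac76$, then by (4.1) the next starts with $3<q/p\le4$, and the one after that with $q/p\ge\frac85$. Hence at least one of any two successive rising blocks starts with $q/p\ge\frac76$.

Let $\Delta_0$ be a small absolute constant, to be fixed below. Take the first rising block which starts with $\Delta\ge\Delta_0$ and $q/p\ge\frac76$, and end the phase as soon as $q/p<\frac76$ in that block. The final ratio $H=q/p$ satisfies

$$\tfrac13\le H<\tfrac76. \tag{4.2}$$

*Position of the corner.* Let $\xi$ be the final value of $x(P)$, and at any time put $\delta=x(P)-\xi$. This is the sum of the values of $q$ at all steps R still to be taken. We claim that, for large $k$ and $N$, throughout the three phases

$$\delta\le(1-c)q\ \text{ before I},\qquad q\le\delta\le(1-c)(2q+p/2)\ \text{ before R}. \tag{4.3}$$

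In phase 3 we first show by backward induction that

$$\delta\le(2q+p)/3\quad\text{whenever }q\ge p. \tag{4.4}$$

In the last block $\delta=0$. Otherwise put $q'=q/2-p/4$. If $q'\ge p$, the bound follows from that for $(p,q')$. If $q'<p$, a reflection follows, and $\delta\le q'+(2p+q')/3=(2q+p)/3$.

For $q\ge7p/6$, (4.4) gives $\delta\le20q/21$. For $p\le q<7p/6$ we have $q'<p/3$, and the steps I, R, I lead to $(q',p/2-q'/4)$. Applying (4.4) there gives

$$\delta\le q'+(p+q'/2)/3<13p/18<20q/21.$$

Before a step R, the quantity $2q+p/2$ is the value of $q$ before the preceding step I. This proves (4.3) in phase 3.

In phase 2, apply (4.4) to the last row of the table and add the values of $q$ at the reflections. This gives the last column, and (4.3) holds there with strict slack, so it holds for large $k$.

In phase 1, $\delta$ is at most $1.14$ times the final $q$. The ratio of each $q$ to its successor tends uniformly to $2/\mu_1>1.18$, which gives (4.3) after a bounded number of initial steps. It holds at those steps too when $k$ is large, since $\delta\le C(0.96)^k$. This proves the claim. Note also that $\min(p,q)\ge c(p+q)$ in all three phases.

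*Slopes at the corner.* In this paragraph $o(1)$ refers to $N\to\infty$ and is uniform in $k\ge k_0$. In phase 1 all vertices lie in the cone spanned by $d_{N-1}$ and $d_{N-2}$. Since $\min(p,q)\ge c(p+q)$, all edges have slope $o(1)$. The same then holds during the fifteen steps of phase 2.

Thus phase 3 starts with $\Delta=o(1)$ and, for large $N$, ends with $\Delta_0\le\Delta\le C\Delta_0$. Its initial $\Delta$ is at least $c\,2^{-k}\nu^N$, because $|\det(d_{N-2},d_{N-1})|\ge c\nu^N$ and each contraction halves the area. It therefore takes at most $C(N+k)$ steps.

With $a_1,a_2$ the final edges, define $\phi$ by (2.7) with

$$\gamma^-=-\tfrac13,\qquad \gamma^+=\text{the slope of }a_1+5a_2.$$

By (2.6), $\gamma<\gamma^-$. The cone spanned by the edges never shrinks during phase 3. Hence all edges of that phase, other than the final $a_2$, lie in the cone spanned by $a_1$ and $a_1+4a_2$. By (4.2) their slopes are below $\gamma^+$ by at most $\Delta$ and by at least

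$$\frac{\Delta H}{(1+4H)(1+5H)}\ge\frac{\Delta}{40}.$$

The first of these edges, and all earlier ones, have slope $o(1)$. Write $\ell^+=\ell_{\gamma^+}$. For large $N$ it follows that $c\Delta_0\le\gamma^+\le C\Delta_0$ and

$$c\Delta_0\,x(a)\le\ell^+(a)\le C\Delta_0\,x(a) \tag{4.5}$$

for $a=d_N$ and for every edge $a$ other than the final $a_2$. Here $c$ and $C$ do not depend on $\Delta_0$.

*Verification of the steps.* Up to a constant, $\phi=\ell^++\theta\max(\xi-x,0)$ with $\theta\ge\frac13$. If $\Delta_0$ is small and $k$ and $N$ are large, (2.8) and (4.5) show that the first three steps are E, R, O. In the three phases, (4.5) shows that the vertices are ordered as assumed. At a prescribed step I,

$$\phi(r)-\phi(w)=\theta(q-\delta)-\ell^+(a_1+2a_2).$$

At a prescribed step R,

$$\phi(b)-\phi(r)=\ell^+(a_2),\qquad \phi(e)-\phi(b)=\theta(2q+p/2-\delta)-\ell^+(2a_2+a_1/2).$$

By (4.3) and (4.5), we can fix $\Delta_0$ so small that all these quantities are positive, and then fix $N_0$. The method takes the prescribed steps, each with margin at least a constant times the width.

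*Departure.* Move the origin to the final $P$, so that $\xi=0$. Measure function values in units of $-\ell^+(a_2)$, which is comparable to $\Delta_0p$. Then $\ell^+(a_1)=5$ and $\ell^+(a_2)=-1$, so $(b,s,w)=(0,a_1+a_2,a_1)$. The next steps are as follows.

| $r$ | Step | New vertex | Its value |
|---|---|---|---|
| $a_2$ | E | $(3a_2-a_1)/2$ | $-4$ |
| $(a_2-3a_1)/2$ | I | $(3a_1+7a_2)/8$ | $1$ |
| $(5a_2-7a_1)/8$ | I | $(a_1+13a_2)/16$ | $-1/2$ |

Indeed, by (4.2) all the new vertices have $x\ge0$. The last two reflected points have $x\le-7p/48$, so they are worse than $w$ provided $\Delta_0$ was chosen small enough.

The resulting simplex is $T_2'$, where

$$z_0'=0,\qquad d_0'=(a_1+13a_2)/16,\qquad d_1'=(11a_2-9a_1)/16.$$

The function $\ell^+$ is negative on both differences, and

$$-1\le\frac{x(d_1')}{x(d_0')}=\frac{11H-9}{13H+1}<\frac14,\qquad \det(d_0',d_1')=\tfrac12\Delta Hp^2>0.$$

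By (2.3) this defines a run with $1<Z'<15$, with $h'$ comparable to $p$, and with $\omega'$ comparable to $\Delta_0$. Also $\gamma^+<\alpha'\le C\Delta_0$.

The numbers $x(d_n'+d_{n+1}')$ satisfy (2.1) and are nonnegative for $n=0,1$, hence for all $n$. All the $z_n'$, and therefore all the reflected points, lie in $x\ge0$. Since $\phi=\ell^+$ there, the method expands forever with margin at least $cp$.

Finally, $p\le C(0.96)^k$. Before $T_2'$ is reached, the rightmost tested point is $z_{N+1}+d_N+d_{N-1}$, and $1+\mu_1^{-1}<1.6$. No tested point other than $z_{N-2}$ and $z_{N-1}$ lies to the left of $z_N$. This completes the proof of Theorem 2.1. □

## 5. An infinite sequence of turns.

Let $\kappa$ and $L$ be positive nonincreasing $C^\infty$ functions on an interval $[-x^*,0)$ such that

$$L/|x|\to0,\qquad L'\to0,\qquad L\kappa'/\kappa\to0\qquad\text{as }x\uparrow0. \tag{5.1}$$

Define $Y$ by $Y''=\kappa$ and $Y(0)=Y'(0)=0$. Then $|Y'|\le|x|\kappa$ and $0\le Y\le x^2\kappa$. We shall steer the simplices along the curve $y=Y(x)$, with turns at spacing comparable to $L$.

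The construction starts at a point $\xi_0<0$. Its constants are fixed first, and $\xi_0$ is then taken close to zero. From now on $o(1)$ denotes a quantity which tends to zero with $\xi_0$, uniformly along the trajectory. By (5.1), $\kappa$ and $L$ change by factors $1+o(1)$ over distances $O(L)$.

*Spacing of the turns.* Run $i$ starts near $x=\xi_i$ and has descent slope $\gamma_i$. Write $\kappa_i=\kappa(\xi_i)$ and $L_i=L(\xi_i)$. Given a length $D_i$, let $N$ be the least integer with $X_i=h_i\mu_1^N\ge D_i$. It is shown below that $N\ge N_0$. Theorem 2.1 then supplies $u_i$, a function $\phi_i$ with its corner at $\xi_{i+1}$, and run $i+1$, for which we take $\gamma_{i+1}=\gamma_i^+$.

Put $D_0=L_0$. After a reducing turn put $D_{i+1}=2D_i$, and otherwise put $D_{i+1}=\max(L_{i+1},\frac34D_i)$. Each reducing turn will be followed by at least three turns of other kinds, so $L_i\le D_i\le3L_i$.

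Increase $N_0$ if necessary. Then (2.5) and Theorem 2.1(b) show that $x(z_n)\le u_i$ for $n\le N$, and that

$$1.45X_i\le u_i-\xi_i\le1.47X_i,\qquad 2L_i\le\xi_{i+1}-\xi_i\le15L_i. \tag{5.2}$$

Since $X_i<\mu_1D_i$, the rule for $D_{i+1}$ gives

$$u_{i+1}\ge\xi_{i+1}+1.6X_i\ \text{ after a reducing turn},\qquad u_{i+1}\ge\xi_{i+1}+0.6X_i\ \text{ otherwise}. \tag{5.3}$$

*Choice of the turns.* Introduce the scaled quantities

$$\hat\omega_i=\frac{\omega_i}{\kappa_iL_i},\qquad \hat\alpha_i=\frac{\alpha_i-Y'(\xi_i)}{\kappa_iL_i},\qquad \hat A_i=\frac{A_i}{\kappa_iL_i^3}.$$

Every turn multiplies $\hat\omega$ by a factor in $[1/C_0,2C_0]$. The factor is at least $1.001$ for a widening turn and at most $0.91$ for a narrowing turn. These two kinds of turn multiply $\hat A$ by a factor in $[1,2C_0]$. As long as $\hat\alpha$ and $\hat\omega$ stay within fixed bounds, Theorem 2.1(c) and (5.2) give

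$$\hat\omega_i/C_0-16\le\hat\alpha_{i+1}-\hat\alpha_i\le C_0\hat\omega_i-\tfrac32. \tag{5.4}$$

Put $\varepsilon=(2C_0)^{-5}$. Constants $\Omega\ge1$, $A^*>0$, and $k\ge k_0$ will be chosen in that order. Start with a run having $x(z_0)=\xi_0$, $Z=1$, $\hat\alpha=0$, $\hat\omega=\varepsilon$, and $\hat A=A^*$. By (2.2), $\gamma_0=\alpha_0-\omega_0$ is a descent slope for it. Now repeat the following *round*.

1. Set the target to $\varepsilon$ if $\hat\alpha\ge0$, and to $\Omega$ if $\hat\alpha<0$.
2. If $\hat A>A^*$, make one reducing turn with parameter $k$.
3. Make three widening turns, and then more if necessary until $\hat\omega$ exceeds the target.
4. Make narrowing turns until $\hat\omega\le\varepsilon$.

LEMMA 5.1. *The constants can be chosen so that, for all $\xi_0$ sufficiently close to zero, the construction continues indefinitely with*

$$|\hat\alpha_i|\le C,\qquad c\le\hat\omega_i\le C,\qquad c\le h_i/L_i\le\mu_1^{-N_0}.$$

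*Proof.* We argue by induction on the turns. Each round starts with $\varepsilon/C_0\le\hat\omega\le\varepsilon$. It has at most $C(1+\log\Omega)$ turns, during which $\varepsilon/C_0^2\le\hat\omega\le2C_0\Omega$.

If the target is $\varepsilon$, then $\hat\omega\le(2C_0)^4\varepsilon=1/(2C_0)$ throughout the round. By (5.4), $\hat\alpha$ decreases. If the target is $\Omega$, the first narrowing turn starts with $\hat\omega>\Omega$. By (5.4), the round then increases $\hat\alpha$ by at least $\Omega/C_0-C(1+\log\Omega)$. Fix $\Omega$ so that this is positive.

There are now fixed bounds $M$ on the number of turns in a round and $B$ on the change of $\hat\alpha$ within it. Each round decreases a nonnegative $\hat\alpha$ and increases a negative one. Hence $|\hat\alpha|\le B$ at the start of every round, and $|\hat\alpha|\le2B$ always.

By (2.4), $(h_i/L_i)^2$ is comparable to $\hat A_i$. Fix $A^*$ so small that $\hat A_i\le(2C_0)^MA^*$ implies $h_i/L_i\le\mu_1^{-N_0}$, and hence $N\ge N_0$. By Theorem 2.1(d), a reducing turn leaves $\hat A\le C(0.96)^{2k}$. Fix $k$ so that this is at most $A^*$. Then $\hat A\le A^*$ after item 2 of every round, and $\hat A\le(2C_0)^MA^*$ always.

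Only a reducing turn can decrease $\hat A$. Such a turn starts with $\hat A>A^*$, so its $N$ is bounded. It therefore takes a bounded number of steps, each of which at most halves the area, and it leaves $\hat A\ge c$. □

By (5.1) and (5.2), the $\xi_i$ are negative and increase to zero. Define

$$\Gamma(x)=\begin{cases}\gamma_i,&\xi_i\le x<u_i,\\ \gamma_i^-,&u_i\le x<\xi_{i+1},\end{cases}\qquad F(x,y)=\int_{\xi_0}^x\Gamma(t)\,dt-y.$$

By (2.7), $\Gamma$ is nondecreasing, so $F$ is convex on the strip $\xi_0\le x<0$. We have $\gamma_i<\gamma_i^-<\alpha_i<\gamma_{i+1}$ and $\gamma_0=\alpha_0-\omega_0$, so Lemma 5.1 gives

$$|\Gamma-Y'|\le C\kappa L. \tag{5.5}$$

Let *stage* $i$ consist of the steps from the simplex $T_N$ of run $i$ to the corresponding simplex of run $i+1$. The initial simplex is the first simplex of stage 0. It is nondegenerate by (2.4).

LEMMA 5.2. *Applied to $F$, the method follows all the stages. Stage $i$ has at most $C$ steps, each with margin at least $c\kappa_iL_i^2$. After one vertical translation of the whole trajectory, the simplices converge to the origin. On the tested points of stage $i$, the function $\chi=y-Y(x)$ then varies by at most $C\kappa_iL_i^2$ and satisfies $|\chi|\le C|\xi_i|\kappa_iL_i$.*

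*Proof.* By Lemma 5.1 the values of $N$ are bounded. Theorem 2.1(a) therefore gives the stated number of steps and the margin for $\phi_i$.

The difference $F-\phi_i$ depends only on $x$. It is constant on $[u_i,u_{i+1}]$, nonincreasing to the left of this interval, and nondecreasing to its right. By Theorem 2.1(b) and (5.3), all tested points of stage $i$ lie over this interval, with at most three exceptions. Two are $z_{N-2}$ and $z_{N-1}$. They occur only in the ordering of the vertices, and $\xi_i<x(z_{N-2})<x(z_{N-1})<u_i$. The third is the point $r$ of an inside contraction. In each case, replacing $\phi_i$ by $F$ can only strengthen the required inequality.

Each tested point of the stage differs from $z_N$ by a combination of $d_{N-2}$ and $d_{N-1}$ with bounded coefficients. By (2.2), $x$ varies by $O(L_i)$ and $y-\alpha_ix$ by $O(\kappa_iL_i^2)$ on these points. Since $Y'-\alpha_i=O(\kappa_iL_i)$ there, $\chi$ varies by $O(\kappa_iL_i^2)$. By monotonicity and (5.2),

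$$\sum_{j\ge i}\kappa_jL_j^2\le\tfrac12\kappa_iL_i|\xi_i|.$$

Hence $\chi$ has a limit along the trajectory. A vertical translation changes no comparison of values of $F$, and we use one to make this limit zero. The remaining assertions follow. □

## 6. Functions which cause convergence to a nonstationary point.

It remains to round off the corners of $F$ and make it strictly convex. Fix a nondecreasing $C^\infty$ function $\beta$ which equals 0 on $(-\infty,-1]$ and 1 on $[1,\infty)$, and let $0<\eta<\frac14$. Form $\tilde\Gamma$ from $\Gamma$ by replacing each jump, of height $K$ at $t\in\{u_i,\xi_{i+1}\}$, by $K\beta((x-t)/(\eta L_i))$. The intervals affected are disjoint, and $K\le C\kappa_iL_i$ by (5.5). Thus $\tilde\Gamma$ is nondecreasing and

$$|\tilde\Gamma-Y'|\le C\kappa L,\qquad |\tilde\Gamma^{(j)}|\le C_j\eta^{-j}\kappa L^{1-j}\quad(j\ge1). \tag{6.1}$$

For $\xi_0\le x\le0$ define

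$$g(x)=Y(x)-Y(x)^2+(1-\eta)\int_0^x\bigl(\tilde\Gamma(t)-Y'(t)\bigr)\,dt. \tag{6.2}$$

Up to a constant, the difference between $g(x)-y+y^2$ and $F(x,y)$ is

$$\int_{\xi_0}^x(\tilde\Gamma-\Gamma)\,dt-\eta\int_{\xi_0}^x(\tilde\Gamma-Y')\,dt+\chi(2Y+\chi). \tag{6.3}$$

On the tested points of stage $i$, each of the first two terms varies by at most $C\eta\kappa_iL_i^2$. On the same points $Y$ varies by $O(|\xi_i|\kappa_iL_i)$, and both $Y$ and $\chi$ are $o(1)$. By Lemma 5.2 the last term therefore varies by

$$o(1)\,\kappa_iL_i^2+O(\xi_i^2\kappa_i^2L_i^2)=o(1)\,\kappa_iL_i^2.$$

Choose $\eta$ small, and then $\xi_0$ close to zero. The variation of (6.3) is then less than the margin in every stage.

Differentiating (6.2) twice gives

$$g''=\eta\kappa-2(Y')^2-2Y\kappa+(1-\eta)\tilde\Gamma'=(\eta+o(1))\kappa+(1-\eta)\tilde\Gamma'.$$

With $\eta$ fixed and $\xi_0$ close enough to zero, it follows that

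$$\tfrac12\eta\kappa\le g''\le C\kappa\qquad(\xi_0\le x<0). \tag{6.4}$$

Extend $g$ smoothly to the left so that $g''$ is positive and eventually constant, and put $g(x)=g(-x)$ for $x>0$. Since $g'(x)\to0$ as $x\uparrow0$, the extended $g$ is continuously differentiable and strictly convex, with $g(0)=g'(0)=0$.

The function $g(x)-y+y^2$ is now convex, so the method takes the same steps on it as on $F$. Reversing the sign of $y$ gives a function of the form (1.1) on which the simplices converge to the origin. Every stage contains an expansion. Only $\kappa$ and $L$ remain to be chosen.

THEOREM 6.1. *There is a $C^\infty$ function $g$ on $\mathbb R$, with $g''(x)>0$ for $x\ne0$ and with all derivatives zero at $0$, for which the following holds. The function $f(x,y)=g(x)+y+y^2$ is strictly convex, has bounded level sets and a Lipschitz gradient, and has its minimizer at $(0,-\frac12)$. From some nondegenerate initial simplex, the Nelder–Mead method with standard coefficients converges to the origin, where $\nabla f=(0,1)$.*

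*Proof.* Take $\kappa=e^{-1/|x|}$ and $L=|x|^3$. Then $|L\kappa'/\kappa|=|x|$, and (5.1) holds. As $x\uparrow0$, the function $Y$ and all its derivatives tend to zero. By (6.1), so does $\tilde\Gamma$, and for each $j\ge1$,

$$|\tilde\Gamma^{(j)}(x)|\le C_j\eta^{-j}e^{-1/|x|}|x|^{3-3j}\to0.$$

By (6.2), every derivative of $g$ tends to zero at the origin, so the even extension is $C^\infty$. By (6.4) and the choice of extension, $g''$ is bounded, positive away from zero, and constant for large $|x|$. This gives the stated properties of $f$. The convergence was proved above. □

THEOREM 6.2. *There is a twice differentiable function $g$ on $\mathbb R$, which is $C^\infty$ away from $0$ and satisfies*

$$0<c\le g''(x)\le C\quad\text{for all }x,\qquad g(x)=x^2+O(e^{-1/|x|})\quad\text{as }x\to0,$$

*such that the Nelder–Mead method with standard coefficients, applied to $g(x)+y+y^2$ from some nondegenerate initial simplex, converges to the nonstationary point $(0,0)$.*

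*Proof.* Take $\kappa=2(1-4x^2)^{-3/2}$ and $L=e^{-1/|x|}$, which satisfy (5.1). Then $Y=\frac12(1-\sqrt{1-4x^2})$ and $Y-Y^2=x^2$. By (6.1) and (6.2), $g'(x)=2x+O(e^{-1/|x|})$. This gives the expansion of $g$, and it shows that $g''(0)$ exists and equals 2. The bounds on $g''$ elsewhere follow from (6.4) and the choice of extension. □

In Theorem 6.2, $g''$ is close to $2\eta$ between the rounded corners, so it is not continuous at zero. The method is affine invariant, so in both theorems an affine change of variables gives an example for any prescribed nondegenerate initial simplex.

## 7. Conclusions.

The Nelder–Mead method can converge to a nonstationary point of an infinitely differentiable strictly convex function of two variables. The limit of slightly more than three derivatives found in [8] therefore belongs to the RFIC mechanism, and does not extend to the method with all its steps available. Failure is also possible for a strongly convex function which has a Taylor expansion of every order at every point and a bounded, though discontinuous, Hessian.

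The examples are defined recursively, and their margins tend to zero very quickly. They concern exact arithmetic, and no stability under perturbation of the initial simplex is claimed. Neither function is real analytic, and the construction does not decide whether the method can fail on a strictly convex real analytic function of two variables.

## REFERENCES

[1] J. Bolte and E. Pauwels, *Curiosities and counterexamples in smooth convex optimization*, Math. Program., 195 (2022), pp. 553–603.

[2] A. Galántai, *Convergence of the Nelder–Mead method*, Numer. Algorithms, 90 (2022), pp. 1043–1072.

[3] C. T. Kelley, *Detection and remediation of stagnation in the Nelder–Mead algorithm using a sufficient decrease condition*, SIAM J. Optim., 10 (1999), pp. 43–55.

[4] J. C. Lagarias, B. Poonen, and M. H. Wright, *Convergence of the restricted Nelder–Mead algorithm in two dimensions*, SIAM J. Optim., 22 (2012), pp. 501–532.

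[5] J. C. Lagarias, J. A. Reeds, M. H. Wright, and P. E. Wright, *Convergence properties of the Nelder–Mead simplex method in low dimensions*, SIAM J. Optim., 9 (1998), pp. 112–147.

[6] J. Larson, M. Menickelly, and S. M. Wild, *Derivative-free optimization methods*, Acta Numer., 28 (2019), pp. 287–404.

[7] B. Liu, Z. Wang, Z. Wen, Y. Yuan, and L. Zhang, *On the nonconvergence of the DFP method*, preprint, arXiv:2608.21708, 2026.

[8] K. I. M. McKinnon, *Convergence of the Nelder–Mead simplex method to a nonstationary point*, SIAM J. Optim., 9 (1998), pp. 148–158.

[9] J. A. Nelder and R. Mead, *A simplex method for function minimization*, Comput. J., 7 (1965), pp. 308–313.
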